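\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\MP}{\mathsf{mp}}
\newcommand{\mean}{\mathsf{mean}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\SLmp}{\ensuremath{\mathsf{SL}[\MP]}}
\newcommand{\MSOmp}{\ensuremath{\mathsf{MSO}[\MP]}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Approximate Model Checking of Strategy Logic\\ with Combined Qualitative and Mean-Payoff Objectives}
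\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study concurrent games on finite deterministic arenas in which agents use pure strategies, observe all past actions, and care about both temporal goals and long-run averages of state weights. Exact reasoning about several mean payoffs is undecidable already for two players, and equilibrium problems have been solved one solution concept at a time. Our main result is that an arbitrarily small additive error removes this obstacle for the whole of Strategy Logic. The value of every sentence, with any alternation of strategy quantifiers and any nesting of temporal operators, sums, products, minima and maxima over mean payoffs, can be computed to any precision. This holds when all quantifiers range over arbitrary strategies, and also when all range over finite-state strategies. The algorithms are necessarily non-elementary. They compute, to any precision, the critical tolerance for rational verification and for non-cooperative rational synthesis under every solution concept whose gain from deviation is definable in the logic. In contrast, if long-run averages may be taken of arbitrary subformulae, then it is undecidable whether a sentence has value $0$ or value $1$.
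\end{abstract}

\section{Introduction}

Rational verification asks which temporal properties a multi-agent system has when its agents play an equilibrium. If the agents' goals are formulae of Linear Temporal Logic (LTL), one tool answers most questions of this kind. Strategy Logic~\cite{CHP10,MMPV14} quantifies explicitly over strategies, so it can define Nash, strong and subgame-perfect equilibria, as well as synthesis against rational environments~\cite{KPV16}. Its model-checking problem is decidable.

Agents usually have running costs as well as goals. Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge~\cite{GMPRSW} model this by a lexicographic preference, with an LTL goal first and a mean payoff second. They study finite-state strict $\epsilon$ Nash equilibria, for which they obtain 2\textsc{ExpTime}-completeness, and they ask about infinite-state strategies and richer preferences. Their method describes equilibrium outcomes by punishment values. Descriptions of this kind are specific to the solution concept, and a new one is needed whenever the concept or the preferences change.

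One would like a single theorem that does for mean payoffs what Strategy Logic does for LTL. No exact theorem of this kind is possible for arbitrary strategies, because two-player zero-sum games with Boolean combinations of mean-payoff conditions are undecidable~\cite{Vel15}. With finite-state strategies, deciding whether a threshold is attained in such games is as hard as Hilbert's tenth problem over the rationals~\cite{Vel14}. However, an $\epsilon$-equilibrium already disregards small differences in payoff. So it is natural to ask how much becomes computable when the answer, too, may have a small error.

\paragraph{Contributions}
We consider \SLmp, a real-valued Strategy Logic with mean payoffs of state weights. It is interpreted on finite deterministic arenas, with pure strategies that observe all past actions. We prove three theorems.
\begin{enumerate}
\item With arbitrary strategies, the value of every sentence can be computed to any additive precision (Theorem~\ref{thm:all}).
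\item The same holds when all quantifiers range over finite-state strategies, and near-optimal finite-state witnesses can then be synthesised (Theorem~\ref{thm:fin}).
\item If averages may be taken of arbitrary subformulae, then no algorithm separates value $0$ from value $1$. This holds for both classes of strategies, on a fixed arena (Theorem~\ref{thm:hard}).
\end{enumerate}
The first two are proved for monadic second-order logic (MSO) on the tree of histories, so they extend Rabin's theorem to mean payoffs, up to an arbitrarily small error.

For the games of~\cite{GMPRSW} we obtain procedures for rational verification and non-cooperative rational synthesis, with any number of agents, under Nash, strong and subgame-perfect $\epsilon$-equilibria and the $\epsilon$-core. On each instance they terminate for all but at most one value of $\epsilon>0$ (Corollary~\ref{cor:rational}). They do not decide that critical value, and they are non-elementary, so they do not replace exact algorithms for particular solution concepts.

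The paper is organised as follows.
\begin{itemize}
\item Section~\ref{sec:games} defines the games and the logic.
\item Section~\ref{sec:main} proves the two approximation theorems.
\item Section~\ref{sec:hard} proves the impossibility result.
\item Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.
\end{itemize}

\section{Game Structures}\label{sec:games}

Distances in $\mathbb{R}^d$ are taken in the maximum norm unless stated otherwise. The distance to the empty set is infinite.

\paragraph{Arenas and Games}
An \emph{arena} $\langle\Ag,\Act,\St,\iota,\mathsf{tr}\rangle$ has finite non-empty sets of agents, actions and states, an initial state $\iota$, and a transition function $\mathsf{tr}:\St\times\Dec\to\St$. Here $\Dec=\Act^{\Ag}$ is the set of \emph{decisions}. A \emph{game} is an arena whose states carry sets of atomic propositions and rational weight vectors $\kappa(s)\in[-1,1]^d$.

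\paragraph{Executions}
A \emph{history} is a word $h\in\Dec^*$, and $\st(h)$ is the state to which it leads from $\iota$. An \emph{execution} is a word $\pi\in\Dec^\omega$, and $\pi_{<n}$ is its prefix of length $n$. Let
\[
\avg_n(\pi)=\frac1n\sum_{i<n}\kappa(\st(\pi_{<i})).
\]
A \emph{lasso} is an ultimately periodic execution. On a lasso these averages converge, and we write $\mean(\pi)$ for the limit.

\paragraph{Strategies}
A \emph{tree} is a map from $\Dec^*$ to a finite set. It is \emph{regular} if a finite automaton with output computes it. A \emph{strategy} is a tree with values in $\Act$, and it is \emph{finite-state} if it is regular.

\paragraph{The Logic}
The formulae of \SLmp\ are
\[
\varphi::=p\mid\MP_i\mid f(\varphi,\dots,\varphi)\mid\mathsf{X}\varphi\mid\varphi\mathbin{\mathsf{U}}\varphi\mid(a,x)\varphi\mid\exists x\,\varphi .
\]
Here $p$ is a proposition, $1\le i\le d$, $a$ is an agent and $x$ is a strategy variable. The \emph{connective} $f$ is any term built from rational constants, $+$, $\times$, $\min$ and $\max$.

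A formula is evaluated at a history $h$, under an assignment of strategies to variables and agents. Let $\pi$ be the execution that extends $h$ according to the agents' strategies.
\begin{itemize}
\item $p$ has value $1$ if it holds in $\st(h)$, and $0$ otherwise.
\item $\MP_i$ has value $\liminf_n\avg_n(\pi)_i$.
\item A connective is applied to the values of its arguments.
\item $\mathsf{X}\varphi$ has the value of $\varphi$ at $\pi_{<|h|+1}$.
\item $\varphi\mathbin{\mathsf{U}}\psi$ has value $\sup_{n\ge|h|}\min\bigl(\{\psi(\pi_{<n})\}\cup\{\varphi(\pi_{<m}):|h|\le m<n\}\bigr)$.
\item $(a,x)\varphi$ has the value of $\varphi$ after agent $a$ is given the strategy of $x$.
\item $\exists x\,\varphi$ is the supremum of the values of $\varphi$ over all strategies for $x$.
\end{itemize}
We write $\forall x\,\varphi$ for $-\exists x(-\varphi)$. LTL is included by reading $\neg\varphi$ as $1-\varphi$ and $\wedge$ as $\min$. Upper limits of averages are available by adding negated weights. Every formula has a computable bound on its absolute value.

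A \emph{sentence} has no free variables, and binds every agent before using $\mathsf{X}$, $\mathsf{U}$ or $\MP_i$. Its value at the empty history is $\val{\varphi}$. If all quantifiers are restricted to finite-state strategies, the value is $\val{\varphi}_{\mathrm{fin}}$.

\paragraph{Equilibria}
In a \emph{lexicographic game}~\cite{GMPRSW}, each agent $a$ has an LTL goal $\gamma_a$ and a weight coordinate of its own. A deviation improves on an execution by at least $\epsilon$ if it turns $\gamma_a$ from false to true, or if it keeps the truth value of $\gamma_a$ and raises $\MP_a$ by at least $\epsilon$. All tolerances above $2$ have the same meaning, so we take $0<\epsilon<3$. The condition then says exactly that
\[
u_a=5\gamma_a+\MP_a
\]
rises by at least $\epsilon$. Taking the product of the arena with deterministic parity automata for the goals, we may assume that the goals are prefix-independent. This does not change the strategies.

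Write $(\bar x)$ for the binding of a tuple of variables to the corresponding agents, and let $C$ range over non-empty coalitions. The following \emph{gain formulae} measure how far a profile $\bar x$ is from being stable:
\begin{align*}
\mathsf{Nash}(\bar x)&=\max_a\ \exists y\,\bigl[(\bar x)(a,y)u_a-(\bar x)u_a\bigr],\\
\mathsf{Strong}(\bar x)&=\max_C\ \exists\bar y_C\min_{a\in C}\bigl[(\bar x)(\bar y_C)u_a-(\bar x)u_a\bigr],\\
\mathsf{Core}(\bar x)&=\max_C\ \exists\bar y_C\,\forall\bar z_{\Ag\setminus C}\min_{a\in C}\bigl[(\bar y_C)(\bar z_{\Ag\setminus C})u_a-(\bar x)u_a\bigr],\\
\mathsf{Perfect}(\bar x)&=\exists\bar z\,(\bar z)\bigl(7\mathbin{\mathsf{U}}\mathsf{Nash}(\bar x)\bigr).
\end{align*}
All four have values in $[0,7]$. The last is the supremum of the first over all histories. More generally, we call any formula $R(\bar x)$ with values in $[0,7]$ a gain formula.

\paragraph{Decision Problems}
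Let $R$ be a gain formula and $\Phi$ an LTL formula. \emph{Rational verification} asks whether some profile with gain below $\epsilon$ satisfies $\Phi$. In \emph{non-cooperative rational synthesis} there is a further agent $0$, the controller, which keeps its strategy throughout the evaluation of $R$. The question is whether the controller has a strategy such that every response with gain below $\epsilon$ satisfies $\Phi$. The \emph{critical tolerances} of these problems are the values of
\begin{equation}\label{eq:critical}
\forall\bar x\,\max\bigl(R(\bar x),\,8\cdot(\bar x)\neg\Phi\bigr)
\qquad\text{and}\qquad
\exists x_0\,(0,x_0)\,\forall\bar x\,\max\bigl(R(\bar x),\,8\cdot(\bar x)\Phi\bigr).
\end{equation}

\begin{example}
Add to the warehouse of~\cite{GMPRSW} an operator who controls the doors. Each robot wants first to avoid collisions and then to maximise its rate of deliveries. The operator wants every robot to deliver infinitely often. With $R=\mathsf{Perfect}$, the second sentence of~\eqref{eq:critical} measures how far the robots may fall short of subgame-perfect play before every door policy fails. It has three alternating blocks of quantifiers, and the innermost block passes through a temporal operator.
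\end{example}

\begin{remark}
We treat the two classes of strategies separately because they cannot be mixed freely. Even without weights, a logic with both kinds of quantifier can say that a set is ultimately periodic, and this makes MSO undecidable~\cite{BDGPS20}. The particular mixture in~\cite{GMPRSW}, finite-state profiles against arbitrary unilateral deviations, is covered by $\val{\cdot}_{\mathrm{fin}}$. There the deviator faces a finite graph, in which the supremum of $u_a$ is approached by lassos.
\end{remark}

\section{Values of \SLmp\ Sentences are Computable to Any Precision}\label{sec:main}

\begin{theorem}\label{thm:all}
There is an algorithm that, given a game, an \SLmp\ sentence $\varphi$ and a rational $\eta>0$, computes a rational number within $\eta$ of $\val{\varphi}$.
\end{theorem}

\begin{theorem}\label{thm:fin}
There is an algorithm that, given the same input, computes a rational number within $\eta$ of $\val{\varphi}_{\mathrm{fin}}$. If $\varphi=\exists\bar x\,\psi$, it also computes finite-state strategies for $\bar x$ under which $\psi$ has finite-state value at least $\val{\varphi}_{\mathrm{fin}}-\eta$.
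\end{theorem}

The proofs have four steps, which we assemble in Section~\ref{sec:together}.

\paragraph{Replacing strategies by sets.}
Section~\ref{sec:mso} translates the logic into a real-valued MSO.

\paragraph{Changing the clock in two-player games.}
Section~\ref{sec:clock} shows that whatever a player can enforce about a slowly forgetting average, she can nearly enforce about the true average.

\paragraph{Replacing averages by labels.}
A forgetting average can be tracked by a finite automaton. Section~\ref{sec:meters} deduces that a given tree automaton cannot distinguish the resulting regular labelling from some labelling that tracks the true averages. This gives Theorem~\ref{thm:all}.

\paragraph{Complementing automata on regular trees.}
For finite-state strategies we eliminate quantifiers one at a time. Section~\ref{sec:lasso} defines automata that constrain the means of lassos, and complements them up to a small error. This gives Theorem~\ref{thm:fin}.

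\medskip
We use three classical facts; see~\cite{Rab69,Tho97,GS53}.
\begin{enumerate}
\item[(F1)] Every MSO formula on $\Dec^*$ can be translated into an equivalent nondeterministic parity tree automaton. It is decidable whether such an automaton accepts a given regular tree, and if it does, it has a regular accepting run. An MSO formula with regular parameters keeps its truth value when its quantifiers are restricted to regular sets.
\item[(F2)] The $\omega$-regular languages are effectively closed under Boolean operations and projection, and are effectively recognised by deterministic parity automata. Each non-empty one contains an ultimately periodic word.
\item[(F3)] Turn-based games with closed winning sets are determined.
\end{enumerate}

\subsection{Replacing Strategies by Sets}\label{sec:mso}

The logic \MSOmp\ has variables for subsets of $\Dec^*$ and the grammar
\[
\varphi::=[\alpha]\mid\MP_i(X)\mid f(\varphi,\dots,\varphi)\mid\textstyle\sup_X\varphi .
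\]
Here $\alpha$ is an ordinary MSO formula over the successor relations of $\Dec^*$, and $[\alpha]\in\{0,1\}$ is its truth value. If $X$ is the set of prefixes of an execution $\pi$, then $\MP_i(X)=\liminf_n\avg_n(\pi)_i$. Otherwise $\MP_i(X)=0$. In the \emph{full semantics} the variables range over all sets, and in the \emph{regular semantics} over regular sets.

\begin{proposition}\label{prop:mso}
From a game and an \SLmp\ sentence $\varphi$ one can compute an \MSOmp\ sentence whose full value is $\val{\varphi}$ and whose regular value is $\val{\varphi}_{\mathrm{fin}}$.
\end{proposition}

\begin{proof}
Let $B$ bound the absolute values of the formulae involved. The supremum of $\psi$ over the sets satisfying $\alpha$ is $\sup_X\min(\psi,B(2[\alpha]-1))$, which is $-B$ if there are none. Guarded infima are dual.

Rename the variables apart, and translate by induction, recording which variable each agent is bound to. Represent a strategy by a partition of $\Dec^*$ indexed by $\Act$, and the current history by a singleton. The state reached by a history is MSO-definable, and so is the set of prefixes of the current execution. The clauses for $\MP_i$, $\mathsf{X}$, $\mathsf{U}$ and $\exists x$ are therefore guarded suprema and infima. The translation is also correct in the regular semantics, since singletons are regular and finite-state strategies extend each history to a lasso.
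\end{proof}

\subsection{Changing the Clock in Two-Player Games}\label{sec:clock}

For $k\in\mathbb{N}\cup\{\infty\}$, \emph{clock $k$} is the sequence
\[
\ell^k_0=0,\qquad\ell^k_{n+1}=\ell^k_n+\max(1,2^{-k}\ell^k_n),
\]
where $2^{-\infty}=0$. The \emph{duration} of round $n$ is $\ell^k_{n+1}-\ell^k_n$. For a sequence of weights $w_0w_1\cdots$, let
\[
\avg^k_n=\frac1{\ell^k_n}\sum_{i<n}(\ell^k_{i+1}-\ell^k_i)\,w_i .
\]
Clock $\infty$ gives the usual average. A finite clock $k$ gives the usual average for $n\le2^k$. From then on it forgets the past at a fixed rate:
\begin{equation}\label{eq:forget}
\avg^k_{n+1}=(1-\beta)\avg^k_n+\beta w_n,\qquad\beta=1/(2^k+1).
\end{equation}

A \emph{round game} has a set $V$ of $N$ vertices, an initial vertex, weights $w:V\to[-1,1]^d$, and non-empty sets $\mathrm{Succ}(v,\delta)\subseteq V$. In a round that starts at $v$, Adam announces $\delta\in\Dec$ and Eve chooses the next vertex in $\mathrm{Succ}(v,\delta)$. Strategies may depend on all earlier moves.

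The \emph{$k$-trace} of a play with vertices $v_0v_1\cdots$ is the set of triples
\[
(v_n,\ \ln\ell^k_n,\ \avg^k_n),\qquad n\ge1,
\]
where the averages are those of $w(v_0)w(v_1)\cdots$. Two traces are \emph{$r$-close} if every triple of either has a partner in the other with the same vertex and with the remaining coordinates within $r$. These errors add along a chain of traces.

\begin{lemma}\label{lem:step}
Let $K\ge36(d+1)$ be an integer, and let $k$ be finite with $2^k\ge K^{N^2+2}$. For all strategies $\sigma$ of Eve and $\tau$ of Adam, there are a play $\rho$ consistent with $\sigma$ and a play $\rho'$ consistent with $\tau$ such that the $k$-trace of $\rho$ and the $(k+1)$-trace of $\rho'$ are $144(d+1)/K$-close.
\end{lemma}

\begin{proof}
Put $D=d+1$, $h=2^{-k}$, $M=K^{N^2}$ and $\theta=12D/K$. Then $\theta\le1/3$ and $hM\le K^{-2}$. We build $\rho$ under clock $k$ and $\rho'$ under clock $k+1$.

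The \emph{position} of a finite play is the vector $X=(\ell,S)\in\mathbb{R}^D$, where $\ell$ is the elapsed time and $S$ is the sum of the weights multiplied by their durations. A round of duration $\lambda$ that starts at $v$ adds $\lambda(1,w(v))$, whose Euclidean norm $\|\cdot\|$ is at most $D\lambda$. Primes refer to $\rho'$.

For the first $2^k$ rounds, both plays follow $\sigma$ against $\tau$. The clocks agree on these rounds. We then extend the plays in phases. At the start of each phase, the plays are at the same vertex and
\begin{equation}\label{eq:invariant}
\|X-X'\|\le\theta L,\qquad\text{where }L=\ell+\ell'.
\end{equation}
In particular, $\ell$ and $\ell'$ lie in $[L/3,2L/3]$. Both are at least $2^k$, so the next duration is $h\ell$ in $\rho$, and lies in $[h\ell'/2,h\ell']$ in $\rho'$. Over $M$ rounds, durations grow by a factor of at most $(1+h)^M\le1+2K^{-2}$. Hence the next $M$ durations of both plays lie in $[hL/6,hL]$.

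\emph{Construction of a phase.} Starting at the common vertex, let Eve move as $\sigma$ prescribes after $\rho$, and let Adam move as $\tau$ prescribes after $\rho'$. This gives a continuation with vertices $c_0c_1\cdots$. Appending any prefix of it to $\rho$ preserves consistency with $\sigma$. Appending any prefix to $\rho'$ preserves consistency with $\tau$.

The pairs $(c_n,\{c_0,\dots,c_n\})$ take at most $N^2$ values, since their second components form a chain. So two of the times $1,K,K^2,\dots,K^{N^2}$ give the same pair. Call them $j<i$, so that $1\le j\le i/K$ and $i\le M$. Let
\[
p=X-X',\qquad\xi=\sum_{n<i}(1,w(c_n)).
\]
If $p\cdot\xi\le0$, append $i$ rounds to $\rho$ and $j$ rounds to $\rho'$. Otherwise append $j$ rounds to $\rho$ and $i$ rounds to $\rho'$. In both cases the two plays visit the same set of vertices during the phase, and they end at the same vertex.

\emph{The invariant.} Let $\Delta$ be the increase of $L$, and let $q$ be the change of $X-X'$. Then $ihL/6\le\Delta\le2L/K^2$ and $\|q\|\le D\Delta$. If $\lambda$ is the first duration of the longer extension, then its displacement differs from $\lambda\xi$ by at most $2D\Delta/K^2$ in norm. The displacement of the shorter extension has norm at most $DjhL\le6D\Delta/K$. By the choice of the longer side, the term $\lambda\xi$ contributes non-positively to $p\cdot q$. Therefore
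\[
p\cdot q\le\theta L\cdot\frac{7D\Delta}{K}=\frac7{12}\theta^2L\Delta,
\qquad
\|q\|^2\le\frac{2D^2L\Delta}{K^2}=\frac1{72}\theta^2L\Delta .
\]
It follows that $\|p+q\|^2\le\theta^2L^2+2\theta^2L\Delta\le\theta^2(L+\Delta)^2$, which restores~\eqref{eq:invariant}.

\emph{Closeness.} Take any position of $\rho$ and any position of $\rho'$ within one phase. Their coordinates differ by at most $\theta L+\Delta\le2\theta L$, and both elapsed times are at least $L/3$. So the logarithms of the times differ by at most $6\theta$, and the averages by at most $12\theta=144D/K$. Since the plays visit the same vertices in each phase, every triple has a partner.
\end{proof}

The errors in Lemma~\ref{lem:step} can be taken to decrease geometrically in $k$. We may therefore change the clock infinitely often.

\begin{lemma}\label{lem:limit}
From $N$, $d$ and a rational $0<r\le1$ one can compute $k_0$ with the following property. For every round game with at most $N$ vertices, every finite $k\ge k_0$ and every strategy $\sigma$ of Eve, she has a strategy $\sigma'$ such that the $\infty$-trace of each $\sigma'$-play is $r$-close to the $k$-trace of some $\sigma$-play.
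\end{lemma}

\begin{proof}
Choose $m$ with $2^m\ge288(d+1)(N^2+2)/r$, and let $k_0=m(N^2+2)$. For $j\ge k$, Lemma~\ref{lem:step} applies to clocks $j$ and $j+1$ with $K=2^{\lfloor j/(N^2+2)\rfloor}$. The resulting errors $r_j$ have sum at most $r$.

For fixed clocks and a fixed error, closeness is a closed relation on pairs of plays. Indeed, a given triple can only have partners at finitely many indices, and these do not depend on the plays.

Put $\sigma_k=\sigma$. Given $\sigma_j$, consider the plays whose $(j+1)$-trace is $r_j$-close to the $j$-trace of some $\sigma_j$-play. They form a closed set, by compactness. By Lemma~\ref{lem:step}, Adam has no strategy that avoids this set. By (F3), Eve has a strategy $\sigma_{j+1}$ that stays in it. Thus the $j$-trace of every $\sigma_j$-play is $r$-close to the $k$-trace of a $\sigma$-play.

Let $\sigma'$ be the pointwise limit of a subsequence of $(\sigma_j)$, and let $\rho'$ be a $\sigma'$-play. Along this subsequence, $\rho'$ is a limit of $\sigma_j$-plays $\rho'_j$. Let $\rho_j$ be a $\sigma$-play that is close to $\rho'_j$ in the above sense. Passing to a further subsequence, $\rho_j$ converges to a $\sigma$-play $\rho$. Clock $j$ agrees with clock $\infty$ up to index $2^j$, and $\ell^j_n\ge n$ for all $n$. So the triple at any fixed index of $\rho_j$ or $\rho'_j$ has a partner at an index bounded independently of $j$. For large $j$, these two triples belong to the $k$-trace of $\rho$ and the $\infty$-trace of $\rho'$. Hence those traces are $r$-close.
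\end{proof}

\subsection{Replacing Averages by Labels}\label{sec:meters}

Fix a game and an integer $g\ge1$, and let $Z_g=\frac1g\mathbb{Z}^d\cap[-1,1]^d$. A \emph{meter} is a tree $\mu:\Dec^*\to Z_g$. It is \emph{$r$-accurate for clock $k$} if every execution $\pi$ satisfies
\[
\limsup_n\,\bigl|\mu(\pi_{<n})-\avg^k_n(\pi)\bigr|\le r .
\]

\begin{lemma}\label{lem:meter}
For finite $k$ one can compute a regular meter that is $1/g$-accurate for clock $k$.
\end{lemma}

\begin{proof}
Run recursion~\eqref{eq:forget} from $0$, rounding each coordinate to a nearest multiple of $\beta/g$ after every step. This needs finitely many states. For $n\ge2^k$ the error satisfies $e_{n+1}\le(1-\beta)e_n+\beta/(2g)$, so its upper limit is at most $1/(2g)$. Output a nearest point of $Z_g$, which adds at most $1/(2g)$.
\end{proof}

\begin{proposition}\label{prop:transfer}
From a nondeterministic parity tree automaton $\mathcal{A}$ over $Z_g$ one can compute $k_0$ such that the following holds for every finite $k\ge k_0$. If $\mathcal{A}$ accepts a meter that is $1/g$-accurate for clock $k$, then it accepts a meter that is $2/g$-accurate for clock $\infty$.
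\end{proposition}

\begin{proof}
A transition of $\mathcal{A}$ consists of a source state, a label in $Z_g$, and a successor state for each decision. After adding a rejecting sink, every state is the source of some transition.

Define a round game whose vertices are pairs $(s,t)$ of an arena state and a transition, with weight $\kappa(s)$. After Adam announces $\delta$, Eve moves to a pair $(\mathsf{tr}(s,\delta),t')$ in which the source of $t'$ is the $\delta$-successor of $t$. Once the initial vertex is fixed, a strategy of Eve determines a meter together with a run on it, and conversely. Take $k_0$ from Lemma~\ref{lem:limit} with $r=1/g$. It does not depend on the initial vertex.

An accepting run on a meter $\mu$ as in the statement gives an initial vertex and a strategy $\sigma$. Lemma~\ref{lem:limit} gives a strategy $\sigma'$, hence a meter $\mu'$ and a run on it. Let $\rho'$ be a $\sigma'$-play and $\rho$ a $\sigma$-play close to it. Late triples of either play have late partners in the other. So the two plays visit the same vertices infinitely often, and $\rho'$ satisfies the parity condition. Moreover, partners carry the same label, and their averages differ by at most $1/g$. Thus $\mu'$ is accepted and is $2/g$-accurate for clock $\infty$.
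\end{proof}

\subsection{Complementing Automata on Regular Trees}\label{sec:lasso}

Fix a game. All trees in this subsection are regular.

A \emph{lasso automaton} $\cB$ for trees over $\Sigma$ consists of
\begin{itemize}
\item a finite \emph{annotation alphabet} $\Gamma$;
\item a deterministic word automaton over $\Sigma\times\Gamma\times\Dec$, with state set $Q$;
\item for each $M\subseteq Q$, a \emph{target} $A_M\subseteq\mathbb{R}^d$, which is a finite union of closed rational polyhedra.
\end{itemize}
Given trees $t$ over $\Sigma$ and $z$ over $\Gamma$, the word automaton reads the labels and decisions along an execution $\pi$. Let $\Inf(\pi)$ be the set of states that it visits infinitely often. For $s\ge0$, let $L_s(\cB)$ be the set of trees $t$ for which some regular annotation $z$ satisfies
\[
\dist(\mean(\pi),A_{\Inf(\pi)})\le s\quad\text{for every lasso }\pi .
\]
By (F2), we may specify a lasso automaton by a finite partition of the labelled executions into $\omega$-regular classes, with a target for each class.

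A \emph{separator of $T$ from $T'$}, where $T$ and $T'$ are sets of trees, is a pair $(\cB,s)$ with $s>0$ rational, $T\subseteq L_0(\cB)$ and $L_s(\cB)\cap T'=\emptyset$. Our aim is to show that the roles of $T$ and $T'$ can be exchanged.

Given $t$ and $z$, let $H$ be the reachable part of the product of the arena, automata computing $t$ and $z$, and the word automaton. For $M\subseteq Q$, restrict $H$ to the vertices whose $Q$-component lies in $M$. An \emph{$M$-component} is a strongly connected component of this restriction that contains a cycle and in which every state of $M$ occurs. Let $\Pi_C$ be the convex hull of the mean weights of the simple cycles of such a component $C$.

\begin{lemma}\label{lem:components}
The annotation $z$ witnesses $t\in L_0(\cB)$ if and only if $\Pi_C\subseteq A_M$ for every $M$ and every $M$-component $C$. Consequently, membership in $L_0(\cB)$ is semi-decidable.
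\end{lemma}

\begin{proof}
A lasso with $\Inf(\pi)=M$ ends by repeating a closed walk in an $M$-component $C$. Decomposing the walk into simple cycles shows that $\mean(\pi)\in\Pi_C$. Conversely, take a closed walk that covers $C$, and insert many copies of the simple cycles in chosen proportions. This gives lassos with $\Inf(\pi)=M$ whose means are dense in $\Pi_C$. Since $A_M$ is closed, the equivalence follows. The inclusions are decidable, and regular annotations can be enumerated.
\end{proof}

The next lemma uses the edge-splitting argument of~\cite{GZ05,Kop06,VCDHRR15}.

\begin{lemma}\label{lem:determinacy}
Consider a finite turn-based game graph with an initial vertex and edge set $E$. Let $W$ be a set of non-zero vectors in $\mathbb{N}^E$ that is closed under addition, and such that $x\in W$ if and only if $nx\in W$, for all $n\ge1$. Call an ultimately periodic play \emph{good} if the vector counting the edges of its period lies in $W$. Then either Eve has a finite-state strategy under which every ultimately periodic play is good, or Adam has a positional strategy under which none is.
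\end{lemma}

\begin{proof}
We use induction on $|E|$. If Adam has no choices, then either there is a good play, which Eve can follow with finite memory, or there is none.

Otherwise take a vertex $v$ of Adam with at least two outgoing edges. Split these edges into two non-empty sets, obtaining subgames $G_1$ and $G_2$. A suitable positional strategy of Adam in either subgame also works in the whole game. So assume that Eve has suitable finite-state strategies $\sigma_1$ and $\sigma_2$. If one of them never allows $v$ to be reached, it works in the whole game.

If both allow it, Eve keeps the memories of both. She initialises that of $\sigma_2$ with a consistent history ending at $v$, and starts by playing $\sigma_1$. Whenever Adam leaves $v$ by an edge of $G_i$, she plays $\sigma_i$ until the next visit to $v$ and freezes the other memory.

An ultimately periodic play under this strategy ends by repeating a closed walk in the product of the graph with her memory. If the walk avoids $v$, it is a reachable closed walk of some $G_i\times\sigma_i$, so the play is good. Otherwise, sort its excursions from $v$ according to $i$. The excursions of each kind, if there are any, form a reachable closed walk of $G_i\times\sigma_i$. The edge counts of these walks lie in $W$, and hence so does their sum.
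\end{proof}

\begin{proposition}\label{prop:complement}
From a separator $(\cB,s)$ of $T$ from $T'$ one can compute a separator $(\cB',s/4)$ of $T'$ from $T$.
\end{proposition}

\begin{proof}
The targets need not be convex, so Lemma~\ref{lem:determinacy} does not apply directly. We first make the annotation commit to convex pieces of them.

\emph{Promises.} Choose $g$ with $1/g\le s/2$. A \emph{promise} is a pair $(M,P)$, where $M\subseteq Q$ and $P$ is the convex hull of a non-empty subset of $Z_g$, such that every point of $P$ is within $s/2$ of $A_M$. The finite set of promises is computable. An \emph{extended letter} is a letter of $\Gamma$ together with a set of promises. A promise \emph{persists} in a sequence of extended letters if it occurs in all but finitely many of them. A lasso $\pi$ with an ultimately periodic labelling by letters of $\Sigma$ and extended letters is \emph{$e$-good} if
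\begin{enumerate}
\item[(i)] some promise $(M,P)$ with $M=\Inf(\pi)$ persists; and
\item[(ii)] $\dist(\mean(\pi),P)\le e$ for every persistent promise $(M,P)$.
\end{enumerate}
We claim the following.
\begin{enumerate}
\item[(a)] If a regular extended annotation of $t$ makes every lasso $s/2$-good, then $t\in L_s(\cB)$.
\item[(b)] If $t\in L_0(\cB)$, then some regular extended annotation makes every lasso $0$-good.
\end{enumerate}
Claim (a) is the triangle inequality. For (b), take a witnessing annotation and its graph $H$. For each $M$-component $C$, let $P_C$ be the convex hull of the points of $Z_g$ within $1/g$ of $\Pi_C$. Then $P_C$ contains $\Pi_C$ and lies within $1/g$ of it. By Lemma~\ref{lem:components}, $(M,P_C)$ is a promise. Attach it to the vertices of $C$.

Every lasso $\pi$ ends in an $\Inf(\pi)$-component, which gives (i). If $(M,P)$ persists, then the final closed walk of $\pi$ lies in the restriction of $H$ to $M$. It therefore lies in a single $M$-component $C$, and $P=P_C$. This gives (ii).

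\emph{The acceptance game.} Condition (i) is $\omega$-regular. Let $\cD$ be a deterministic parity automaton for it. For a tree $t$, consider the game on the product of the arena, an automaton computing $t$, and $\cD$. In each round Eve chooses an extended letter, and then Adam chooses a decision.

Whether an ultimately periodic play is $s/2$-good depends only on the proportions of the edges in its period. The property is preserved by adding edge counts. Indeed, the larger of two even priorities is even. A promise that occurs throughout the sum occurs throughout both summands, and the $s/2$-neighbourhood of its polytope is convex. So Lemma~\ref{lem:determinacy} applies. A finite-state strategy of Eve gives a regular extended annotation. By (a), if $t\notin L_s(\cB)$, then Adam has a positional strategy under which no ultimately periodic play is $s/2$-good.

\emph{The new automaton.} An annotation $\zeta$ for $\cB'$ assigns to each history a function that maps a state of $\cD$ and an extended letter to a decision. A \emph{thread} along $\pi=\delta_0\delta_1\cdots$ is a sequence $y_0y_1\cdots$ of extended letters such that
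\[
\zeta(\pi_{<n})(q_n,y_n)=\delta_n\quad\text{for all }n,
\]
where $q_n$ is the state of $\cD$ after the first $n$ rounds. Let $\mathcal{J}(\pi)$ be the family of sets $J$ such that some thread along $\pi$ satisfies (i) and has $J$ as its set of persistent promises. By (F2), the value of $\mathcal{J}$ partitions the labelled executions into finitely many $\omega$-regular classes. Give class $\mathcal{J}$ the target
\[
\{x:\text{ for every }J\in\mathcal{J}\text{ there is }(M,P)\in J\text{ with }\dist(x,P)\ge s/2\}.
\]
This is a finite union of closed rational polyhedra.

Let $t\in T'$, so that $t\notin L_s(\cB)$. Adam's positional strategy gives a regular annotation $\zeta$. Let $\pi$ be a lasso and $J\in\mathcal{J}(\pi)$. The threads that witness $J$ form a non-empty $\omega$-regular language, so one of them is ultimately periodic. Together with $\pi$, it forms a play consistent with Adam's strategy. This play satisfies (i), so it violates (ii) for $e=s/2$. Hence $\mean(\pi)$ lies in its target, and $t\in L_0(\cB')$.

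Now let $t\in T$, and let $\zeta$ be any regular annotation. Play the extended annotation from (b) against $\zeta$. Both are regular, so the result is a lasso $\pi$ with a $0$-good thread. The set $J$ of its persistent promises belongs to $\mathcal{J}(\pi)$, and $\mean(\pi)\in P$ for every $(M,P)\in J$. Thus $\mean(\pi)$ is at distance at least $s/2$ from its target, and $t\notin L_{s/4}(\cB')$.
\end{proof}

We identify an assignment of regular sets to the free variables of a formula with a tree. We write $\{\varphi\ge b\}$ for the set of trees on which $\varphi$ has value at least $b$ in the regular semantics, and similarly $\{\varphi\le a\}$.

\begin{proposition}\label{prop:separate}
For every \MSOmp\ formula $\varphi$ and all rationals $a<b$, one can compute a separator of $\{\varphi\ge b\}$ from $\{\varphi\le a\}$, and one of $\{\varphi\le a\}$ from $\{\varphi\ge b\}$.
\end{proposition}

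\begin{proof}
We use induction on $\varphi$. By Proposition~\ref{prop:complement}, it suffices to construct the first separator.

To \emph{intersect} lasso automata, take their product and intersect their targets. The result has $L_0$ equal to the intersection of their sets $L_0$, and $L_s$ contained in the intersection of their sets $L_s$. To take a \emph{union}, let the annotation at the root select an automaton. When combining separators, we use the smallest of their parameters $s$.

\emph{Case $[\alpha]$.} The set $\{[\alpha]\ge b\}$ is MSO-definable. Annotate each history with a transition of a parity tree automaton for it. Use the target $\mathbb{R}^d$ on executions along which the transitions are consistent and accepting, and $\emptyset$ elsewhere. A regular run that fails on some execution fails on a lasso, by (F2). So by (F1), each $L_s$ is exactly the set in question.

\emph{Case $\MP_i(X)$.} Give the target $\{x:x_i\ge b\}$ to executions whose prefixes all lie in $X$, and $\mathbb{R}^d$ to the others. Intersect with the automaton saying that $X$ is the set of prefixes of an execution. Such an execution is a lasso, since $X$ is regular. If $b\le0$, take the union with the automaton saying that $X$ is not of this form. Take $s=(b-a)/2$.

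\emph{Case $f(\varphi_1,\dots,\varphi_m)$.} Let $B$ bound all $|\varphi_j|$, and let $\Lambda$ be a Lipschitz constant for $f$ on $[-B-1,B+1]^m$. Choose a rational $0<\theta\le1$ with $4\Lambda\theta<b-a$. For each point $c\in\theta\mathbb{Z}^m$ of this box with $f(c)\ge(a+b)/2$, intersect over all $j$ the separators
\[
\text{of }\{\varphi_j\ge c_j\}\text{ from }\{\varphi_j\le c_j-\theta\}
\quad\text{and}\quad
\text{of }\{\varphi_j\le c_j+\theta\}\text{ from }\{\varphi_j\ge c_j+2\theta\}.
\]
Take the union over $c$. If $\varphi\ge b$, then rounding the arguments down gives a suitable $c$, so the tree lies in $L_0$. On a tree in $L_s$, the arguments are within $2\theta$ of some such $c$, so $\varphi>a$.

\emph{Case $\sup_X\psi$.} Take a separator of $\{\psi\ge(a+b)/2\}$ from $\{\psi\le a\}$, and make $X$ part of the annotation.
\end{proof}

\subsection{Putting the Steps Together}\label{sec:together}

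By Proposition~\ref{prop:mso}, we may take $\varphi$ to be an \MSOmp\ sentence in both proofs.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For a meter $\mu$ and a subformula $\psi$, let $\psi^\mu$ be the value of $\psi$ in the full semantics when $\avg_n(\pi)$ is replaced everywhere by $\mu(\pi_{<n})$. We need two properties.

First, one can compute $\Lambda$, independently of $g$, such that
\begin{equation}\label{eq:lipschitz}
|\varphi^\mu-\val{\varphi}|\le\Lambda r\quad\text{whenever $\mu$ is $r$-accurate for clock $\infty$.}
\end{equation}
Indeed, each atom changes by at most $r$, for all values of its variables. Suprema do not increase a uniform error, and connectives multiply it by at most their Lipschitz constants.

Second, for fixed $g$, each $\psi^\mu$ takes its values in a computable finite set of rationals that does not depend on $\mu$. For each $c$ in this set, ``$\psi^\mu=c$'' is an MSO property of $\mu$ and the free variables. For $\MP_i(X)$, this holds because the lower limit is the least $i$-th coordinate among the labels that occur infinitely often on $X$. A connective is a finite case distinction. A supremum equals $c$ when $c$ is attained and no larger value is.

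Choose $g\ge2\Lambda/\eta$. By (F1), compute for each possible value $c$ a tree automaton $\mathcal{A}_c$ accepting the meters with $\varphi^\mu=c$. Choose $k$ large enough for Proposition~\ref{prop:transfer} to apply to all of them. Compute the regular meter $\mu$ of Lemma~\ref{lem:meter}, find the $c$ such that $\mathcal{A}_c$ accepts $\mu$, and output $c$.

By Proposition~\ref{prop:transfer}, $\mathcal{A}_c$ also accepts a meter $\mu'$ that is $2/g$-accurate for clock $\infty$. So $\varphi^{\mu'}=c$, and~\eqref{eq:lipschitz} gives $|c-\val{\varphi}|\le\eta$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:lipschitz} holds in the same way for every clock. So the proof also shows that the value of $\varphi$ under the forgetting average $\avg^k$ converges to $\val{\varphi}$ as $k\to\infty$, at a computable rate.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
We approximate the regular value of any formula $\varphi$ on any given regular tree $t$. For each rational $c$, Proposition~\ref{prop:separate} gives separators
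\[
\text{of }\{\varphi\ge c-\eta/2\}\text{ from }\{\varphi\le c-\eta\}
\quad\text{and}\quad
\text{of }\{\varphi\le c+\eta/2\}\text{ from }\{\varphi\ge c+\eta\}.
\]
Using Lemma~\ref{lem:components}, search in parallel for a $c$ such that $t$ lies in $L_0$ of both automata. Every $c$ within $\eta/2$ of the value qualifies, so the search ends. Every $c$ that qualifies is within $\eta$ of the value.

To find witnesses for $\exists\bar x\,\psi$, compute $c$ within $\eta/5$ of its value. Enumerate the tuples of finite-state strategies, and approximate the value of $\psi$ on each within $\eta/5$. Stop when an approximation is at least $c-3\eta/5$. Any $\eta/5$-optimal tuple passes this test, and any tuple that passes it is $\eta$-optimal.
\end{proof}

\begin{corollary}\label{cor:rational}
Take either arbitrary or finite-state strategies. Given a lexicographic game, a gain formula $R$ and an LTL formula $\Phi$, the critical tolerances for rational verification and for non-cooperative rational synthesis can be computed to any precision. For each problem there is a procedure that, given also a rational $\epsilon\in(0,3)$, terminates with the correct answer whenever $\epsilon$ differs from the critical tolerance.
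\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:all} or~\ref{thm:fin} to~\eqref{eq:critical}, and refine the approximation until it is separated from $\epsilon$. The first value is the infimum of the gains of the profiles that satisfy $\Phi$, or $8$ if there are none. So the answer to rational verification is positive above this value and negative below it. The second value is the supremum, over strategies of the controller, of the corresponding infimum over responses that violate $\Phi$. So the answer to synthesis is positive below this value and negative above it.
\end{proof}

Away from the critical tolerance, the answers are the same for strict and non-strict $\epsilon$-equilibria.

The error in Theorem~\ref{thm:all} cannot be removed. Velner~\cite{Vel15} builds from a counter machine a two-player game and a combination of mean payoffs by $\min$ and $\max$. The first player can keep this combination non-negative if the machine runs forever, and the second can keep it below a negative constant if the machine halts. So whether $\val{\varphi}\ge0$ is undecidable.

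\section{Averages of Arbitrary Subformulae Cannot be Approximated}\label{sec:hard}

Both proofs use the fact that an execution determines its own averages. We now drop this property. Extend the logic by an operator $\mathsf{M}\varphi$, whose value is the lower limit of the averages of the values of $\varphi$ along the current execution. Since $\varphi$ may bind agents to other strategies, these averages can depend on strategies that are not being played.

\begin{theorem}\label{thm:hard}
There is a fixed game, with one agent and two states, on which the following problem is undecidable: given a sentence of the extended logic whose value is promised to be $0$ or $1$, determine the value. This holds both for arbitrary and for finite-state strategies.
\end{theorem}

\begin{proof}
The agent $a$ has actions $0$ and $1$, and the proposition $p$ holds exactly when the last action was $1$. Identify a strategy with the set of nodes of $\{0,1\}^*$ at which it plays $1$. Then $(a,x)\mathsf{X}p$ says that the current node belongs to $x$, and $\forall y\,(a,y)\mathsf{G}$, where $\mathsf{G}$ is the LTL operator ``always'', quantifies over all nodes. We can therefore express inclusion between sets and the successor relations, and hence all of MSO. With $\mathsf{M}$ we can also express the lower density of a set along a branch. By (F1), MSO formulae keep their meaning under finite-state strategies.

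We reduce from finite satisfiability of first-order sentences over unary predicates and two linear orders $<_1$ and $<_2$. This is undecidable, because the problem for unary predicates, one linear order and one equivalence relation is undecidable~\cite{BDMSS11}. An equivalence can be coded by a second order in which its classes are intervals, with a predicate marking their first elements. Let $\psi=Q_1x_1\cdots Q_mx_m\,\chi$ be an instance, with $\chi$ quantifier-free.

\emph{The sentence.} We describe a sentence $\varphi$ as a contest with a bounded number of moves between a maximising Prover and a minimising Refuter. Each move chooses finitely many sets subject to an MSO condition. A player with no legal move loses, which means payoff $0$ if Prover is stuck and $1$ if Refuter is.

Prover first chooses a set $X$ containing the root, and unary predicates on $X$. The \emph{children} of $u\in X$ are the minimal elements of $X$ that properly extend $u$. Each $u\in X$ must have a finite non-empty set of children. An \emph{edge} is the path from a node to a child, and its \emph{length} is the difference of their depths. The children of $u$ form a finite structure $\mathfrak{S}_u$. Its order $<_1$ is lexicographic. Its order $<_2$ compares the lengths of the edges, with ties broken by $<_1$; the sentence never refers to this order. Refuter now chooses one of two tests.

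In the \emph{balance test}, Refuter chooses a branch that meets $X$ infinitely often, and Prover colours its edges with two colours. Nodes inherit the colour of their edge. The payoff is twice the smaller of the lower densities of the two colours.

The \emph{order test} has four stages.
\begin{enumerate}
\item For $j=1,\dots,m$, one child of every $u\in X$ is selected as the value of $x_j$. Prover selects if $Q_j=\exists$, and Refuter otherwise.
\item For every $u$, Prover declares a linear order on the selected children that makes $\chi$ true when used in place of $<_2$.
\item Refuter chooses a subtree $Y$ of $X$ containing the root. Each node of $Y$ keeps either one child, or two selected children, in which case it is a \emph{fork}. Every branch of $Y$ must contain infinitely many forks. The children of a fork are called \emph{lower} and \emph{upper} according to Prover's declaration.
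\item Prover chooses a branch of $Y$.
\end{enumerate}
Cut this branch into \emph{segments}, ending a segment after each edge that leaves a fork. In a segment that ends at a lower child, the last edge is \emph{penalised}. In a segment that ends at an upper child, everything except the last edge is penalised. The payoff is the lower density of the nodes that are not penalised.

\emph{If $\psi$ has a finite model, the value is $1$.} Let the model have $n$ elements, and let $K\ge2$ be an integer. Prover makes every $\mathfrak{S}_u$ a copy of it. The element of rank $i$ in $<_1$ and rank $j$ in $<_2$ becomes the child $u1^{i-1}0\cdots0$ at distance $nK^{2j}$. The set $X$ is regular, and its edges have bounded length.

In the balance test she gives each edge to the colour that is behind, and obtains payoff $1$. In the order test she follows a winning strategy for $\psi$ in each $\mathfrak{S}_u$ and declares the true order. Suppose that she reaches a fork after $R$ steps of a segment, and that the edge to the lower child has length $\ell$. If $\ell\le R/K$, she takes that edge. Otherwise she takes the other edge, whose length is at least $K^2\ell>KR$. In both cases the penalised part has bounded length and is at most a fraction $1/K$ of the segment. So the payoff is at least $1-1/K$.

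Her choices need only bounded counting and bounded look-ahead, so they are regular if Refuter's are. Since $K$ is arbitrary, the value is $1$ for both classes of strategies.

\emph{If $\psi$ has no finite model, the value is at most $20/21$.} Fix Prover's first move. Call an edge \emph{large} if its length exceeds a tenth of the depth at which it starts.

Suppose first that there is a large edge below every node of $X$. This cannot happen if $X$ is regular, since its edges then have bounded length. Refuter chooses the balance test and a branch with infinitely many large edges. Let both colours have lower density at least $\delta$. One colour misses infinitely many large edges. If such an edge starts at depth $T$, that colour has at most $(1-\delta+o(1))T$ nodes at its start and at least $(\delta-o(1))\cdot1.1\,T$ nodes at its end. Hence $1.1\,\delta\le1-\delta$, and the payoff is at most $20/21$.

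Otherwise there is $u_0\in X$ with no large edge at or below it, and Refuter chooses the order test. He follows a winning strategy against $\psi$ in each $\mathfrak{S}_u$. So at every $u$, Prover's declaration disagrees with $<_2$ on some pair. Fix such a pair, and let $L(u)$ be the length of the edge to its upper child. The edge to its lower child has length at least $L(u)$.

Refuter lets $Y$ go straight to $u_0$. We ignore this finite prefix and regard $u_0$ as the start of a segment. Suppose that a segment starts at $u$. Call a descendant $v\in X$ of $u$ a \emph{candidate} if
\[
L(v)\le|v|-|u|\le3L(v).
\]
Since $L(v)\le|v|/10$, the candidates have bounded depth. If there is one, $Y$ goes to a deepest candidate and forks there, using the fixed pair. If there is none, $Y$ forks at $u$. All of Refuter's choices after reaching $u_0$, and all his selections, can be made to depend only on the labelled subtree at the current node. So they are regular if Prover's are.

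Call a segment \emph{wasted} if it forks at its start and ends at the upper child. At least a quarter of every other segment is penalised, by the inequalities defining a candidate. It remains to bound the wasted segments on a branch. Identify a segment with its interval of depths $I=[s,e]$, and define its \emph{reach} to be $e+2|I|$.

Let $[T,T+L]$ be a wasted segment with $T\ge2|u_0|$, so that $T-3L\ge|u_0|$. No segment starts at a depth in $[T-3L,T-L]$. Otherwise the node at depth $T$ would have been a candidate for that segment, which would then extend beyond depth $T$. So some earlier segment $I=[s,e]$ has $s<T-3L$ and $e>T-L$. Its reach exceeds $T+3L$, which is the reach of the wasted segment.

Repeat this step as long as the earlier segment is itself wasted and starts at depth at least $2|u_0|$. It follows that, outside a bounded initial interval, every wasted segment lies in $[s,s+3|I|]$ for some earlier segment $I=[s,e]$ that is not wasted. Thus, at the ends of segments, those that are not wasted make up asymptotically at least a third of the branch. The penalised nodes have upper density at least $1/12$, and the payoff is at most $11/12<20/21$.

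The sentence $\max(0,21\varphi-20)$ therefore has value $1$ if $\psi$ has a finite model, and value $0$ otherwise.
\end{proof}

The first paragraph of this proof embeds MSO on the binary tree without using averages. As that theory is non-elementary~\cite{Tho97}, the algorithms of Theorems~\ref{thm:all} and~\ref{thm:fin} cannot be made elementary.

\section{Related Work}\label{sec:related}

Strategy Logic is due to Chatterjee, Henzinger and Piterman~\cite{CHP10} and, in its multi-agent form, to Mogavero, Murano, Perelli and Vardi~\cite{MMPV14}. Our real-valued semantics follows that of Bouyer et al.~\cite{BKMMMP19}, whose logic has no long-run averages. Boker et al.~\cite{BCHK14} add such averages to LTL, without strategy quantifiers. Najib~\cite{Naj26} adds mean-payoff guarantees to the coalition modalities of alternating-time logic. We know of no earlier algorithm, exact or approximate, for mean payoffs under arbitrary alternation of quantifiers over strategies with unbounded memory.

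Exact algorithms exist for particular questions. They cover mean-payoff parity games~\cite{CHJ05}, conjunctions of mean-payoff conditions~\cite{VCDHRR15}, one-player mean-payoff expressions~\cite{CDEHR10}, Nash equilibria~\cite{UW11,GMPRSW}, subgame-perfect equilibria of turn-based mean-payoff games (see~\cite{Bri26}), and Stackelberg values against one follower~\cite{FGR20}. Where they apply, they give more precise answers than our algorithms, at far lower cost.

The closest precursor of Theorem~\ref{thm:fin} is due to Velner~\cite{Vel14}. He computes the value that a finite-state player can guarantee in a zero-sum game with a mean-payoff expression, which is a single alternation of quantifiers. Describing a finite-state strategy by the polytopes of its components comes from his work and from~\cite{CDEHR10}. Complementing a tree automaton by guessing a strategy of the opponent is the method of Gurevich and Harrington~\cite{GH82}. Proposition~\ref{prop:complement} combines these ideas in a form that can be iterated.

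The choice of which play to advance in Lemma~\ref{lem:step} is inspired by Blackwell's approachability theorem~\cite{Bla56} and by control with a guide~\cite{KS88}. Vieille~\cite{Vie92} obtains scaling limits for repeated games with vector payoffs and no states. Replacing a non-regular predicate by a regular one that a given automaton cannot distinguish from it recalls the contraction method of Elgot and Rabin~\cite{ER66}. Colcombet and Daviaud~\cite{CD13} showed, for distance automata on finite words, that an undecidable comparison can become decidable when an error linear in the length is allowed.

\section{Conclusion}\label{sec:conclusion}

On finite deterministic arenas with observed actions and pure strategies, every quantity that Strategy Logic defines from temporal goals and mean payoffs of state weights can be computed to any precision. This holds for arbitrary strategies and for finite-state strategies. A new solution concept or preference therefore needs only a defining formula to have an approximation algorithm. Exact comparison is undecidable for arbitrary strategies, and averaging over strategy-dependent subformulae rules out even approximation.

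Several questions remain. We have not treated averages of temporal subformulae without bindings, which lie between our positive and negative results. The proof of Theorem~\ref{thm:fin} ends with a search and gives no explicit bound on the memory of near-optimal strategies. It would also be useful to know the precise complexity of approximation for a fixed number of alternations, and in particular for non-cooperative rational synthesis.

\end{document}
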